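# EFFICIENT TESTS FOR HIGH-DIMENSIONAL LONGITUDINAL DATA WITH MANY BASIS MATRICES

Claude

*Autonomous unpublished manuscript*

We study inference on $d_0$ of the $d$ coefficients of an $s$-sparse marginal regression model for $n$ subjects, each observed $m$ times. Fang, Ning and Li (*Ann. Statist.* **48** (2020) 2622–2645) expand the inverse within-subject correlation in $K$ basis matrices. They obtain a limiting distribution when $m$ and $K$ are fixed, $d_0=o(n^{1/3})$ and certain decorrelation matrices are sparse. We construct an estimator whose tests are valid for all $m$ and $K$, without sparse decorrelation matrices, provided $d_0\log d_0=o(n)$ and $d_0^{1/4}s\log d=o(n^{1/2})$. We then ask how large the basis can be without loss of efficiency. The answer depends on the spectral norm $\nu$ of $\sum_kT_k^2$, where $T_1,\dots,T_K$ is the orthonormalized basis. The information bound is attained if $(1+\nu)\log(2+K/n)=o(n)$, which allows $m$ and $K$ to be nearly exponential in $n$. No estimator attains it uniformly if $\nu\gtrsim n\gtrsim(\log m)^3$. The logarithmic gap between these conditions disappears when $K=O(n)$ or the span of the basis is closed under inversion.

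## 1. Introduction

Repeated measurements on a subject are correlated, and a regression analysis gains precision by weighting them accordingly. Generalized estimating equations (Liang and Zeger (1986)) do so through a working correlation matrix. The quadratic inference function of Qu, Lindsay and Li (2000) expands the inverse correlation in $K$ known matrices and combines the resulting scores.

Fang, Ning and Li (2020), henceforth FNL, carried this idea to $d\gg n$ with their quadratic decorrelated inference function (QDIF). Their Theorem 2.8 gives normal and chi-square approximations for a $d_0$-dimensional parameter. It requires that the number of visits $m$ and the number of matrices $K$ be fixed, and that
$$
\max\big\{d_0^{3/2},\ d_0\{(s\vee s')\log d\}^{1/2}\log n,\ d_0^{1/2}(s\vee s')\log d\log n\big\}=o(n^{1/2}).\tag{1.1}
$$
Here $s$ is the sparsity of the regression vector and $s'$ is the column sparsity of $K$ decorrelation matrices. Their estimator is efficient if the expansion is correct and a design condition makes these $K$ matrices coincide.

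Several later papers treat related problems. Xia and Shojaie (2022) consider one linear functional, with fixed $m$ and a sparse projection direction. Huey (2025) obtains efficiency in linear models with a correct working correlation. Zhou and Zhang (2026) attain oracle power under a covariate-dependent covariance. They assume fixed $m$ and $d_0$, $s=o(n^{1/3})$, a minimum signal strength and a uniformly consistent covariance estimator. Young and Shah (2024) learn weights for a scalar coefficient in a partially linear model and allow growing groups. Large clusters and growing correlation models are studied, outside sparse high-dimensional regression, by Xie and Yang (2003), Chung and Lumley (2006), Zhou and Qu (2012) and Bai, Choi and Liao (2021). To our knowledge, none of these works determines which bases permit efficient inference. QDIF cannot settle the question, because it inverts a sample covariance matrix that is singular when $Kd_0>n$.

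We prove three results. First, a new estimator has normal and chi-square limits whenever
$$
d_0\log d_0=o(n)\quad\text{and}\quad d_0^{1/4}s\log d=o(n^{1/2}).\tag{1.2}
$$
This condition is weaker than (1.1) and does not involve $s'$, $m$ or $K$. Second, the estimator is efficient under a condition on one number $\nu$ computed from the basis, and it does not need the design condition of FNL. Third, a lower bound for all estimators shows that the condition on $\nu$ is necessary up to the factor $\log(2+K/n)$.

Neither $m$ nor $K$ alone decides the matter. Inverse covariances supported on a path and on a star both have $K=2m-1$ parameters. Efficiency is attainable for the path whenever $\log m=o(n)$, and for the star if and only if $m=o(n)$.

Several ingredients are borrowed. Minimizing a variance under bias constraints, which avoids $s'$, is due to Javanmard and Montanari (2014); see also Athey, Imbens and Wager (2018) and Cai, Guo and Ma (2023). Chi-square inference for groups of coefficients appears in Mitra and Zhang (2016) and van de Geer and Stucky (2016). Our centering of a quadratic statistic follows Chen and Qin (2010). Linear covariance structures go back to Anderson (1973). For the inverse covariance we use score matching (Hyvärinen (2005), Forbes and Lauritzen (2015)), solved by stochastic gradient steps and analyzed with a decomposition familiar from least squares (Bach and Moulines (2013)). The number $\nu$ is the variance parameter of matrix concentration theory (Tropp (2012)). Its role as the threshold for efficiency is the main new finding.

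*Paper organization.* Section 2 gives the estimator, its limiting distribution and its efficiency. Section 3 gives the lower bound. All proofs are in Section 4.

*Notation.* For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. For symmetric $M$, $\operatorname{tr}_+(M)$ is the sum of its positive eigenvalues. It equals the maximum of $\operatorname{tr}(\Pi M)$ over orthogonal projections $\Pi$, so it is subadditive and at most $\|M\|_*$. Weak convergence is written $\rightsquigarrow$. All dimensions and distributions may change with $n$. The positive constants $c,C,C_0,\kappa$ and those implicit in $\lesssim$ do not. We take $d\ge2$ and $s\ge1$.

## 2. Inference with many basis matrices

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $Y_i\in\mathbb R^m$ and $X_i\in\mathbb R^{m\times d}$ having rows $X_{ij}^T$. We assume
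$$
\mathbb E(Y_{ij}\mid X_i)=\mu(X_{ij}^T\beta^*),\qquad \|\beta^*\|_0\le s,
$$
where $\mu$ is known and twice continuously differentiable, with $\mu'>0$. The parameter of interest is $\theta^*=J^T\beta^*$, where $J=(I_{d_0},0)^T$. Put $Z_i=X_iJ$ and $\Sigma_X=\mathbb E(X_i^TX_i)$. With $A_i(\beta)=\operatorname{diag}\{\mu'(X_{ij}^T\beta)\}_{j\le m}$, define
$$
D_i(\beta)=A_i^{1/2}(\beta)X_i,\qquad e_i(\beta)=A_i^{-1/2}(\beta)\{Y_i-\mu(X_i\beta)\}.
$$
We omit the argument at $\beta^*$ and write $R_i=\operatorname{Cov}(e_i\mid X_i)$.

### 2.1. The size of a basis

The model behind quadratic inference functions states that $R_i=R$ is nonrandom and that $R^{-1}$ lies in a known $K$-dimensional space $\mathcal V$ of symmetric matrices containing $I_m$. The coefficients of $R^{-1}$ in this space are free, so we do not force $R$ to have unit diagonal.

Choose a basis $T_1,\dots,T_K$ of $\mathcal V$ that is orthonormal for $\langle\cdot,\cdot\rangle$. Let $\mathcal PM=\sum_k\langle T_k,M\rangle T_k$ be the projection onto $\mathcal V$, and define
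$$
\nu=\Big\|\sum_{k=1}^KT_k^2\Big\|_2.\tag{2.1}
$$
The sum equals $\mathbb EG^2$ for a standard Gaussian element $G$ of $\mathcal V$, so it does not depend on the orthonormal basis chosen.

For example, let $\mathcal V$ consist of the symmetric matrices supported on the diagonal and on the edges of a graph. Then $\sum_kT_k^2$ is diagonal with entries $1+\deg(j)/2$. A nonstationary autoregression of order $b$ therefore has $\nu\le1+b$ for every $m$. The star and the unstructured model both have $\nu=(m+1)/2$. For symmetric Toeplitz matrices, $K=m$ and $\nu\le\sum_k\|T_k\|_2^2\le3+2\log m$, using the basis of normalized diagonals. In general $\nu\le\min\{K,(m+1)/2\}$.

### 2.2. An estimator based on balanced weights

Let $\omega=\omega_n>1$ diverge slowly. Set aside three blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of $n_1=\lfloor n/(3\omega)\rfloor$ subjects each. The remaining block $\mathcal I_0$ has $n_0=n-3n_1$ subjects, so $n_0/n\to1$. Section 2.3 uses the small blocks to construct $\hat\beta$ and a matrix $\hat R$ with eigenvalues in $[\kappa^{-1},\kappa]$, where $\kappa\ge1$ is a chosen constant. Hats on $A_i,D_i,e_i$ denote evaluation at $\hat\beta$.

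For weights $w=(w_i)_{i\in\mathcal I_0}$ with $w_i\in\mathbb R^{m\times d_0}$, define the imbalance
$$
\Xi(w)=\frac1{n_0}\sum_{i\in\mathcal I_0}\hat D_i^Tw_i-J,
$$
and denote its rows by $\Xi_j(w)$. With $\lambda'=\omega(d_0\log d/n)^{1/2}$, put
$$
\varrho(w)=\max\Big\{\max_{j\le d}\frac{\|\Xi_j(w)\|_2}{\lambda'},\ \ 2\|J^T\Xi(w)\|_2,\ \ \max_{i\in\mathcal I_0}\frac{\|w_i\|_F}{\omega d_0^{1/2}}\Big\}.
$$
The first term controls the bias, the second keeps the variance nondegenerate, and the third limits the influence of each subject. Our estimator is
$$
\tilde\theta=J^T\hat\beta+\frac1{n_0}\sum_{i\in\mathcal I_0}\hat w_i^T\hat e_i,
\qquad
\hat w=\operatorname*{argmin}_{\varrho(w)\le1}\sum_{i\in\mathcal I_0}\operatorname{tr}(w_i^T\hat Rw_i).\tag{2.2}
$$
The program is convex, and we set $\hat w=0$ if it is infeasible. Its constraints do not involve $\hat R$. This is why a weak form of consistency of $\hat R$ will suffice.

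### 2.3. Initial estimators

As in FNL, we estimate $\beta^*$ under working independence. With $\bar\mu$ an antiderivative of $\mu$ and $\lambda=\omega(\log d/n)^{1/2}$, let
$$
\hat\beta\in\operatorname*{argmin}_\beta\ \frac1{n_1}\sum_{i\in\mathcal I_1}\sum_{j=1}^m\{\bar\mu(X_{ij}^T\beta)-Y_{ij}X_{ij}^T\beta\}+\lambda\|\beta\|_1.\tag{2.3}
$$

Next put $\check R=n_1^{-1}\sum_{i\in\mathcal I_2}\hat e_i\hat e_i^T$. Let $\Omega_0$ minimize $\operatorname{tr}(\Omega\check R)-\log\det\Omega$ over the matrices in $\mathcal V$ with eigenvalues in $[\kappa^{-1},\kappa]$. List the residuals $\hat e_i$, $i\in\mathcal I_3$, as $x_1,\dots,x_{n_1}$, and iterate
$$
\Omega_t=\Omega_{t-1}-\eta\,\mathcal P(\Omega_{t-1}x_tx_t^T-I_m),
\qquad
\eta=\Big\{\frac{\log(2+K/n_1)}{n_1(1+\nu)}\Big\}^{1/2}.\tag{2.4}
$$
Let $\operatorname{clip}(t)=\min\{\max(t,\kappa^{-1}),\kappa\}$, applied to a symmetric matrix through its eigenvalues. We use
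$$
\hat R=\{\operatorname{clip}(\Omega_{n_1})\}^{-1}.\tag{2.5}
$$
When $\mathcal V$ is a model for $R$ itself, we use instead
$$
\hat R=\operatorname{clip}(\mathcal P\check R).\tag{2.6}
$$

### 2.4. Theoretical properties

**Assumption 2.1.** Each column of $X_i$ has Euclidean norm at most $C_0$, and $\|X_i\beta^*\|_\infty\le C_0$. Moreover, $\lambda_{\min}(\Sigma_X)\ge C_0^{-1}$ and $\|\mathbb E(Z_i^TZ_i)\|_2\le C_0$.

**Assumption 2.2.** The eigenvalues of $R_i$ lie in $[\kappa^{-1},\kappa]$. Given $X_i$, the subexponential norm of $v^Te_i$ is at most $C_0\|v\|_2$ for every $v$.

**Definition 1.** A function $F_i=F(X_i)\in\mathbb R^{m\times d_0}$ is a *bounded instrument* if
$$
\mathbb E(D_i^TF_i)=J,\qquad \|F_i\|_F^2\lesssim d_0,\qquad \|\mathbb E(F_i^TF_i)\|_2\lesssim1.
$$
Its variance is $\Sigma_F=\mathbb E(F_i^TR_iF_i)$.

**Assumption 2.3.** A bounded instrument exists.

**Assumption 2.4.** The matrix $R_i=R$ is nonrandom, and $\operatorname{Var}(e_i^TMe_i\mid X_i)\le C_0\|M\|_F^2$ for every matrix $M$.

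Assumption 2.1 fixes the scale of the design. When $m$ grows, covariates with bounded entries are first divided by $m^{1/2}$. Assumption 2.3 holds, for instance, if $\|X_i\Sigma_X^{-1}J\|_F^2\lesssim d_0$, since one can take $F_i=A_i^{-1/2}X_i\Sigma_X^{-1}J$. It involves no sparsity.

Assumption 2.4 is used only for efficiency. Its variance bound follows from Assumption 2.2 if $m$ is fixed, or if $R^{-1/2}e_i$ has conditionally independent coordinates. It also holds if the conditional fourth cumulants satisfy $\max_{j,k}\sum_{l,r}|\operatorname{cum}(e_{ij},e_{ik},e_{il},e_{ir})|\lesssim1$. The eigenvalue bound in Assumption 2.2 is a real restriction when $m\to\infty$: it excludes a fixed positive equal correlation.

Our growth condition is
$$
\omega\to\infty,\qquad \frac{\omega^3d_0^{1/4}s\log d}{n^{1/2}}\to0,\qquad \frac{d_0(\omega^2+\log d_0)}{n}\to0.\tag{2.7}
$$
For efficiency we also need one of the following.

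**(A)** $R^{-1}\in\mathcal V$, $(1+\nu)\log(2+K/n_1)=o(n_1)$, and $\hat R$ is given by (2.5).

**(B)** $R\in\mathcal V$, $\nu=o(n_1)$, and $\hat R$ is given by (2.6).

Under (1.2), condition (2.7) holds for every sufficiently slowly diverging $\omega$. The same is true of the rate in (A) or (B) whenever it holds with $n$ in place of $n_1$.

The first result shows that $\hat R$ acts like $R$ on each fixed vector. It makes no claim about $\|\hat R-R\|_2$.

**Lemma 2.5.** *Suppose that Assumptions 2.1, 2.2 and 2.4, condition (2.7), and (A) or (B) hold. There are numbers $\delta_n\to0$ such that, with probability tending to one,*
$$
\sup_{\|u\|_2=1}\mathbb E\{\|(\hat R-R)u\|_2^2\mid \mathcal I_1\}\le\delta_n,
$$
*where the conditioning is on the data in block $\mathcal I_1$.*

Put $\Lambda_i=\hat A_i^{-1/2}A_i^{1/2}$. With sums over $\mathcal I_0$, define
$$
V_n=\frac1{n_0}\sum_i\hat w_i^T\Lambda_iR_i\Lambda_i\hat w_i,\qquad
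\bar V=\frac1{n_0}\sum_i\hat w_i^T\hat R\hat w_i,\qquad
\hat V=\frac1{n_0}\sum_i\hat w_i^T\hat e_i\hat e_i^T\hat w_i.
$$
Thus $V_n$ is the covariance of $n_0^{1/2}\tilde\theta$ given the small blocks and all covariates. The matrices $\bar V$ and $\hat V$ are its working and sandwich estimators.

**Theorem 2.6.** *Suppose that Assumptions 2.1–2.3 and (2.7) hold. Let $\hat R$ be any symmetric matrix computed from the small blocks with eigenvalues in $[\kappa^{-1},\kappa]$, and write $\xi=n_0^{1/2}(\tilde\theta-\theta^*)$. If $d_0$ is fixed, then*
$$
V_n^{-1/2}\xi\rightsquigarrow N(0,I_{d_0}),\qquad \xi^T\hat V^{-1}\xi\rightsquigarrow\chi^2_{d_0}.\tag{2.8}
$$
*If $d_0\to\infty$, then*
$$
\frac{\xi^TV_n^{-1}\xi-d_0}{(2d_0)^{1/2}}\rightsquigarrow N(0,1),\qquad
\frac{\xi^T\bar V^{-1}\xi-\operatorname{tr}(\bar V^{-1}\hat V)}{[2\operatorname{tr}\{(\bar V^{-1}\hat V)^2\}]^{1/2}}\rightsquigarrow N(0,1).\tag{2.9}
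$$

The second statistic in each display depends only on the data and $\theta^*$, so it gives tests and confidence ellipsoids. The basis may be wrong, and $R_i$ may depend on $X_i$. For bounded $s$ and $d$ polynomial in $n$, the range of $d_0$ grows from $o(n^{1/3})$ in (1.1) to $o(n/\log n)$. For fixed $d_0$, the requirement $s\log d=o(n^{1/2})$ is the barrier known for independent data (Cai and Guo (2017)). We do not claim that (1.2) is optimal when $d_0\to\infty$.

The next theorem is our main result. It compares $\tilde\theta$ with every estimator whose influence function is $F_i^Te_i$ for a bounded instrument $F$, including those that use the true $R$.

**Theorem 2.7.** *Suppose that Assumptions 2.1–2.4, condition (2.7), and (A) or (B) hold. Then every bounded instrument $F$ satisfies*
$$
\operatorname{tr}_+(V_n-\Sigma_F)=o_{\mathbb P}(d_0).\tag{2.10}
$$
*In particular, if $d_0$ is fixed, then $V_n\preceq\Sigma_F+o_{\mathbb P}(1)I_{d_0}$.*

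For growing $d_0$, (2.10) says that the excess variance vanishes on average over directions. A nonstationary autoregression of order $b\ge1$ is covered when $b\log m=o(n)$. A stationary covariance is covered by (B) when $\log m=o(n)$.

To conclude, let $H=\mathbb E(D_i^TR^{-1}D_i)$. The information bound for the conditional mean model is $\Sigma_*=J^TH^{-1}J$ (Chamberlain (1987)). It is the variance of $F_i^*=R^{-1}D_iH^{-1}J$.

In comparing with FNL, we take their subjects to be identically distributed and read their covariate bounds entrywise. We read their mean and tail conditions as conditional on $X_i$. The conditional mean assumption is what centers their scores.

**Corollary 2.8.** (i) *Under the conditions of Theorem 2.7, if $\|X_iH^{-1}J\|_F^2\lesssim d_0$, then $\operatorname{tr}_+(V_n-\Sigma_*)=o_{\mathbb P}(d_0)$. If also the Euclidean norms of the rows of $H^{-1}J$ sum to $o(d_0/\lambda')$, then $\|V_n-\Sigma_*\|_*=o_{\mathbb P}(d_0)$.*

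(ii) *Assume the hypotheses of Theorem 2.8 of FNL, with the eigenvalues of $R$ in $[\kappa^{-1},\kappa]$. Take $\omega=(\log n)^{1/3}$, and use (2.6) with $\mathcal V$ the space of all symmetric matrices. Then Theorems 2.6 and 2.7 apply, and*
$$
\operatorname{tr}_+(V_n-\Sigma_\theta)=o_{\mathbb P}(d_0),
$$
*where $\Sigma_\theta$ is the asymptotic covariance of the QDIF estimator, whichever basis it uses.*

The first conclusion in (i) is one-sided because a debiased estimator can have variance below $\Sigma_*$ when $H^{-1}J$ is dense; see van de Geer (2019).

## 3. A lower bound for every basis

We now show that efficiency fails once $\nu$ is of order $n$. Let $u$ be a unit eigenvector of $\sum_kT_k^2$ with eigenvalue $\nu$. Take $d_0=1$, $\mu(t)=t$ and $X_i=ua_i^T$, where $a_i$ is uniform on $\{-1,1\}^d$ with first coordinate $z_i$. Let $\mathcal M_n$ be the family
$$
Y_i\mid X_i\sim N(\theta z_iu,\Omega^{-1}),\qquad |\theta|\le1,\quad \Omega\in\mathcal V,\quad \|\Omega-I_m\|_2\le\tfrac12.
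$$
Its members satisfy Assumptions 2.1–2.4 and the first condition of Corollary 2.8(i), with $s=1$, $\kappa=2$ and absolute constants. The information bound is $\sigma_\Omega^2=(u^T\Omega u)^{-1}$. For an estimator $\check\theta$ and $x>0$, put
$$
p_n(\check\theta,x)=\inf_{\mathcal M_n}\mathbb P\{n^{1/2}|\check\theta-\theta|\le x\sigma_\Omega\},
\qquad p(x)=\mathbb P\{|N(0,1)|\le x\}.
$$
Generalized least squares with known $\Omega$ has coverage exactly $p(x)$. We call the bound *attainable* if some estimator satisfies $\liminf_np_n(\check\theta,x)\ge p(x)$ for every $x>0$.

**Theorem 3.1.** *Suppose that $\nu\gtrsim n$ and $(\log m)^3\lesssim\nu$. For each $x>0$ there is $\delta>0$ such that*
$$
\limsup_{n\to\infty}\ \sup_{\check\theta}\ p_n(\check\theta,x)\le p(x)-\delta.
$$

**Corollary 3.2.** *Let $\log d=o(n^{1/2})$ and $(\log m)^3=O(n)$. The bound is attainable if $\nu\log(2+K/n)=o(n)$, and only if $\nu=o(n)$. If $K=O(n)$, or if $\mathcal V$ contains the inverses of its positive definite elements, then the bound is attainable if and only if $\nu=o(n)$.*

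The last case includes unstructured, block diagonal and circulant models. For a general space with $K\gg n$, we do not know whether the logarithm can be removed.

## 4. Technical lemmas and proofs

### 4.1. Technical lemmas

In the first two lemmas, Assumptions 2.1 and 2.2 and condition (2.7) are in force. Write $\Delta=\hat\beta-\beta^*$. Note that $s\lambda\to0$ and $\log d=o(n_1)$.

**Lemma 4.1.** *There is an event $\mathcal E$, determined by block $\mathcal I_1$ and with probability tending to one, on which $\|\Delta\|_1\lesssim s\lambda$ and $\Delta^T\Sigma_X\Delta\lesssim s\lambda^2$. On $\mathcal E$ we have $\hat e_i=\Lambda_ie_i+b_i$, where $b_i$ is a function of $(X_i,\hat\beta)$ and*
$$
\|\Lambda_i-I_m\|_F+\|b_i\|_2\lesssim\|X_i\Delta\|_2\lesssim s\lambda,
\qquad
\|b_i+\hat D_i\Delta\|_2\lesssim\|X_i\Delta\|_2^2.\tag{4.1}
$$

*Proof.* The coordinates of $D_i^Te_i$ are centered with bounded subexponential norms, and the entries of $X_i^TX_i$ are bounded. Let $\hat\Sigma$ be the average of $X_i^TX_i$ over $\mathcal I_1$. Let $\mathcal E$ be the event that all entries of $n_1^{-1}\sum_{\mathcal I_1}D_i^Te_i$ and of $\hat\Sigma-\Sigma_X$ are at most $\lambda/2$ in absolute value. Since $(\log d/n_1)^{1/2}=o(\lambda)$, Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\to1$.

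Suppose $\|v\|_1\le1$ and the objective in (2.3) is no larger at $\beta^*+v$ than at $\beta^*$. The linear predictors stay in a fixed compact set, on which $\mu'\ge c$. Hence, on $\mathcal E$,
$$
c\,v^T\hat\Sigma v+\tfrac\lambda2\|v\|_1\le2\lambda s^{1/2}\|v\|_2.
$$
This gives $\|v\|_1\le4s^{1/2}\|v\|_2$, and so $v^T\hat\Sigma v\ge v^T\Sigma_Xv-8s\lambda\|v\|_2^2\ge v^T\Sigma_Xv/2$ for large $n$. It follows that $v^T\Sigma_Xv\lesssim s\lambda^2$ and $\|v\|_1\lesssim s\lambda=o(1)$. By convexity, the whole sublevel set lies in $\{\|v\|_1<1\}$. A minimizer therefore exists and satisfies these bounds.

Finally, $b_i=\hat A_i^{-1/2}\{\mu(X_i\beta^*)-\mu(X_i\hat\beta)\}$ and $\|X_i\Delta\|_2\le C_0\|\Delta\|_1$. Coordinatewise Taylor expansion and $\|\cdot\|_4\le\|\cdot\|_2$ give (4.1). □

**Lemma 4.2.** *For a bounded instrument $F$, the weights $w_i^F=\Lambda_iF_i$ satisfy $\varrho(w^F)=o_{\mathbb P}(1)$. With probability tending to one, every $w$ with $\varrho(w)\le1$ satisfies $n_0^{-1}\sum_iw_i^Tw_i\succeq cI_{d_0}$.*

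*Proof.* Since $\hat D_i^T\Lambda_i=D_i^T$, we have $\Xi(w^F)=n_0^{-1}\sum_i(D_i^TF_i-J)$. Each row is an average of independent centered vectors of norm at most $Cd_0^{1/2}$, and its expected norm is $O\{(d_0/n)^{1/2}\}$. The bounded differences inequality and a union bound give
$$
\max_j\|\Xi_j(w^F)\|_2=O_{\mathbb P}\{(d_0\log d/n)^{1/2}\}=o_{\mathbb P}(\lambda').
$$

We next use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). If $M_i$ are independent centered $p\times p$ matrices with $\|M_i\|_2\le b$, and both $\sum\mathbb EM_iM_i^T$ and $\sum\mathbb EM_i^TM_i$ have spectral norm at most $v$, then
$$
\mathbb P\Big(\Big\|\sum M_i\Big\|_2\ge t\Big)\le2p\exp\{-t^2/(2v+2bt/3)\}.
$$
For the centered versions of $J^TD_i^TF_i$ and $Z_i^TZ_i$, Assumption 2.1 and Definition 1 give $b\lesssim d_0$ and $v\lesssim n_0d_0$. Since $d_0\log(2d_0)=o(n)$, both centered averages are $o_{\mathbb P}(1)$ in spectral norm. Also $\|w_i^F\|_F\lesssim d_0^{1/2}$ on $\mathcal E$. This proves the first claim, and shows that $\|n_0^{-1}\sum_iZ_i^TZ_i\|_2\le C$ with probability tending to one.

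On that event and $\mathcal E$, any feasible $w$ and unit vector $v$ satisfy
$$
\frac12\le\frac1{n_0}\sum_i(\hat D_iJv)^Tw_iv\le C\Big(\frac1{n_0}\sum_i\|w_iv\|_2^2\Big)^{1/2}.\qquad\square
$$

**Lemma 4.3.** *Let $y_i\in\mathbb R^p$ be independent and centered, with covariances $\Gamma_i$ and $\mathbb E(v^Ty_i)^4\le C(v^T\Gamma_iv)^2$ for all $v$. Suppose that $\Gamma=\sum_i\Gamma_i$ has eigenvalues in $[c,C]$ and that $\delta=\max_i\operatorname{tr}\Gamma_i\to0$. Put $S=\sum_iy_i$.*

(a) *The trace and the Frobenius norm of $\sum_iy_iy_i^T-\Gamma$ are $o_{\mathbb P}(p^{1/2})$.*

(b) *If $p$ is fixed, then $\Gamma^{-1/2}S\rightsquigarrow N(0,I_p)$.*

(c) *If $p\to\infty$, then $(\|S\|_2^2-\operatorname{tr}\Gamma)/(2^{1/2}\|\Gamma\|_F)\rightsquigarrow N(0,1)$.*

*Proof.* Minkowski's inequality gives $\mathbb E\|y_i\|_2^4\le C(\operatorname{tr}\Gamma_i)^2$, so $\sum_i\mathbb E\|y_i\|_2^4\lesssim\delta p$. This sum bounds the second moments of both quantities in (a). It also gives Lyapunov's condition for (b).

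For (c), part (a) allows us to replace the numerator by $U=\sum_{i\ne j}y_i^Ty_j$. Replace the $y_i$ one at a time by independent $N(0,\Gamma_i)$ vectors. At step $i$, the statistic depends on $y_i$ only through $2y_i^TS_i$, where $S_i$ is the sum of the other current vectors. Independence gives $\mathbb E(v^TS_i)^4\lesssim\|v\|_2^4$. Hence $\mathbb E|y_i^TS_i|^3\lesssim(\operatorname{tr}\Gamma_i)^{3/2}$, and the same holds for the Gaussian replacement.

Let $f$ be bounded with three bounded derivatives. The first two Taylor terms agree at each step, so the total change in $\mathbb Ef\{U/(2^{1/2}\|\Gamma\|_F)\}$ is at most
$$
Cp^{-3/2}\sum_i(\operatorname{tr}\Gamma_i)^{3/2}\lesssim(\delta/p)^{1/2}\to0.
$$
Part (a) also applies to the Gaussian vectors. For them, $\|S\|_2^2$ is a sum of $p$ independent $\chi_1^2$ variables with weights in $[c,C]$, and Lyapunov's theorem gives the claim. □

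The last lemma shows how $\nu$ enters the analysis, and that clipping preserves consistency on fixed vectors.

**Lemma 4.4.** *Let $u$ be a nonrandom unit vector.*

(a) *If a random $B\in\mathcal V$ satisfies $\mathbb E\langle M,B\rangle^2\le\sigma^2\|M\|_F^2$ for all $M\in\mathcal V$, then $\mathbb E\|Bu\|_2^2\le\sigma^2\nu$.*

(b) *Let $B$ be nonrandom and symmetric with eigenvalues in $[0,\kappa]$. Let $\hat B$ be symmetric, with $\mathbb E\|(\hat B-B)v\|_2^2\le\delta^2\|v\|_2^2$ for all $v$ and some $\delta\in(0,1]$. If $f:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\mathbb E\|\{f(\hat B)-f(B)\}u\|_2^2\lesssim L^2\delta$.*

*Proof.* (a) The $j$th coordinate of $Bu$ is $\langle M_j,B\rangle$, where $M_j=\sum_k(T_ku)_jT_k$. Moreover, $\sum_j\|M_j\|_F^2=\sum_k\|T_ku\|_2^2\le\nu$.

(b) Partition $[0,\kappa]$ into $q=\lceil1/\delta\rceil$ equal intervals with midpoints $t_j$. Let $u=\sum_ju_j$ be the corresponding decomposition into spectral subspaces of $B$. For any symmetric $M$, diagonalization gives $\|\{f(M)-f(t_j)I\}v\|_2\le L\|(M-t_jI)v\|_2$. Applying this to $\hat B$ and to $B$ yields
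$$
\|\{f(\hat B)-f(B)\}u_j\|_2\le L\|(\hat B-B)u_j\|_2+L\kappa q^{-1}\|u_j\|_2.
$$
The $u_j$ are nonrandom and $\sum_j\|u_j\|_2\le q^{1/2}$. By Minkowski's inequality, the root mean square of $\|\{f(\hat B)-f(B)\}u\|_2$ is at most $Lq^{1/2}(\delta+\kappa/q)\lesssim L\delta^{1/2}$. □

### 4.2. Proofs of the main results

**Proof of Lemma 2.5.** Condition on block $\mathcal I_1$ and work on $\mathcal E$. The residuals in $\mathcal I_2\cup\mathcal I_3$ are then i.i.d. copies of $x=\Lambda_ie_i+b_i$. By (4.1), the matrix $\mathbb E(xx^T\mid X_i)=\Lambda_iR\Lambda_i+b_ib_i^T$ is within $Cs\lambda$ of $R$ in Frobenius norm. Put $\tilde R=\mathbb E(xx^T)$. Assumption 2.4 and the law of total variance give, for every matrix $M$,
$$
\|\tilde R-R\|_F\lesssim s\lambda,\qquad \operatorname{Var}(x^TMx)\lesssim\|M\|_F^2.\tag{4.2}
$$

*Case (B).* Lemma 4.4(a) applies to $\mathcal P(\check R-\tilde R)$ with $\sigma^2\lesssim1/n_1$. Since $\mathcal PR=R$,
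$$
\mathbb E\|(\mathcal P\check R-R)u\|_2^2\lesssim\nu/n_1+(s\lambda)^2\to0.
$$
Lemma 4.4(b) with $f=\operatorname{clip}$ completes this case.

*Case (A).* Put $\Omega^*=R^{-1}$. The objective defining $\Omega_0$ is $\kappa^{-2}$-strongly convex in Frobenius norm on its feasible set. This set contains $\Omega^*$, and the gradient there is $\check R-R$. Hence $\|\Omega_0-\Omega^*\|_F\le\kappa^2\|\mathcal P(\check R-R)\|_F$, and (4.2) gives
$$
\mathbb E\|\Omega_0-\Omega^*\|_F^2\lesssim K/n_1+(s\lambda)^2.\tag{4.3}
$$

Define operators on $\mathcal V$ by $\mathcal L_tM=\mathcal P(Mx_tx_t^T)$ and $\mathcal L=\mathbb E\mathcal L_t$. They are self-adjoint, because $\langle M',\mathcal L_tM\rangle=(M'x_t)^T(Mx_t)$. Since $\langle M,\mathcal LM\rangle=\operatorname{tr}(M\tilde RM)$, the eigenvalues of $\mathcal L$ lie in $[(2\kappa)^{-1},2\kappa]$ for large $n$. By (4.2) and $\sum_k\|T_kM\|_F^2\le\nu\|M\|_F^2$,
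$$
\mathbb E\|\mathcal L_tM\|_F^2=\|\mathcal LM\|_F^2+\sum_k\operatorname{Var}(x^TT_kMx)\lesssim(1+\nu)\|M\|_F^2.
$$
Put $\ell=\log(2+K/n_1)$ and $r=\{(1+\nu)\ell/n_1\}^{1/2}$, so that $r\to0$. Then $\eta(1+\nu)=r$ and $\eta n_1=\ell/r$. Expanding the square shows that, for large $n$,
$$
\mathbb E\|(\mathrm{Id}-\eta\mathcal L_t)M\|_F^2\le(1-c\eta)\|M\|_F^2,\qquad M\in\mathcal V.\tag{4.4}
$$

Let $\Omega^\dagger=\mathcal L^{-1}I_m$. From $\mathcal L\Omega^*=I_m+\mathcal P\{\Omega^*(\tilde R-R)\}$ we get $\|\Omega^\dagger-\Omega^*\|_F\lesssim s\lambda$, and in particular $\|\Omega^\dagger\|_2\lesssim1$. The matrices $\zeta_t=\mathcal L_t\Omega^\dagger-I_m$ are centered, and
$$
\mathbb E\langle M,\zeta_t\rangle^2=\operatorname{Var}(x^TM\Omega^\dagger x)\lesssim\|M\|_F^2.\tag{4.5}
$$
Let $\mathcal A_t=(\mathrm{Id}-\eta\mathcal L_{n_1})\cdots(\mathrm{Id}-\eta\mathcal L_{t+1})$, with $\mathcal A_{n_1}=\mathrm{Id}$. Unrolling (2.4) gives
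$$
\Omega_{n_1}-\Omega^\dagger=\mathcal A_0(\Omega_0-\Omega^\dagger)-B,
\qquad B=\eta\sum_{t=1}^{n_1}\mathcal A_t\zeta_t.
$$
The matrix $\Omega_0$ is independent of block $\mathcal I_3$. By (4.3) and (4.4), the first term therefore has expected squared Frobenius norm at most $C\exp(\ell-c\ell/r)$. This tends to zero because $\ell\ge\log2$.

For $t<t'$, the centered matrix $\zeta_t$ is independent of $(\mathcal A_t,\mathcal A_{t'},\zeta_{t'})$. The summands of $\langle M,B\rangle$ are thus uncorrelated. The adjoint $\mathcal A_t^*$ is a product of the same independent factors in reverse order, so (4.4) applies to it as well. With (4.5), this gives
$$
\mathbb E\langle M,B\rangle^2\lesssim\eta^2\sum_t\mathbb E\|\mathcal A_t^*M\|_F^2
\le\eta^2\sum_{j\ge0}(1-c\eta)^j\|M\|_F^2\lesssim\eta\|M\|_F^2.
$$
Lemma 4.4(a) yields $\mathbb E\|Bu\|_2^2\lesssim\eta\nu\le r$. Altogether,
$$
\sup_{\|u\|_2=1}\mathbb E\|(\Omega_{n_1}-\Omega^*)u\|_2^2\lesssim r+e^{\ell-c\ell/r}+(s\lambda)^2\to0.
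$$
Now apply Lemma 4.4(b) with $f=1/\operatorname{clip}$, which is $\kappa^2$-Lipschitz and satisfies $f(\Omega^*)=R$. □

**Proof of Theorem 2.6.** Let $\mathcal F$ be generated by the small blocks and the covariates in $\mathcal I_0$. We work on the $\mathcal F$-measurable event on which $\mathcal E$ holds, (2.2) is feasible and the lower bound of Lemma 4.2 holds. Its probability tends to one. By Lemma 4.1,
$$
\xi=n_0^{-1/2}\sum_i\hat w_i^T\Lambda_ie_i+a,
\qquad
a=-n_0^{1/2}\Xi(\hat w)^T\Delta+n_0^{-1/2}\sum_i\hat w_i^T(b_i+\hat D_i\Delta).
$$
Markov's inequality, given block $\mathcal I_1$, shows that $n_0^{-1}\sum_i\|X_i\Delta\|_2^2=O_{\mathbb P}(s\lambda^2)$. The vector $a$ is $\mathcal F$-measurable, and by the constraints and (2.7),
$$
\|a\|_2=O_{\mathbb P}\{n^{1/2}(\lambda's\lambda+\omega d_0^{1/2}s\lambda^2)\}
=O_{\mathbb P}\Big(\frac{\omega^3d_0^{1/2}s\log d}{n^{1/2}}\Big)=o_{\mathbb P}(d_0^{1/4}).\tag{4.6}
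$$

Let $Q$ be either $V_n$ or $\bar V$. Both lie between constant multiples of $n_0^{-1}\sum_i\hat w_i^T\hat w_i$. Thus $Q\succeq cI$, and $\Gamma=Q^{-1/2}V_nQ^{-1/2}$ has eigenvalues in $[c,C]$. Given $\mathcal F$, the vectors
$$
y_i=n_0^{-1/2}Q^{-1/2}\hat w_i^T\Lambda_ie_i
$$
satisfy the conditions of Lemma 4.3 with $\delta\lesssim\omega^2d_0/n\to0$. The fourth moment condition follows from Assumption 2.2. The constants are nonrandom, so the conclusions of that lemma also hold unconditionally.

We have $Q^{-1/2}\xi=S+Q^{-1/2}a$. The cross term $a^TQ^{-1/2}S$ has conditional mean zero and conditional variance at most $C\|a\|_2^2$. By (4.6),
$$
\xi^TQ^{-1}\xi=\|S\|_2^2+o_{\mathbb P}(d_0^{1/2}).\tag{4.7}
$$
With $Q=V_n$ we have $\Gamma=I$, and the first limits in (2.8) and (2.9) follow.

For the feasible statistics, write
$$
\hat\Gamma=Q^{-1/2}\hat VQ^{-1/2}=\sum_i(y_i+t_i)(y_i+t_i)^T,
\qquad t_i=n_0^{-1/2}Q^{-1/2}\hat w_i^Tb_i.
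$$
The $t_i$ are $\mathcal F$-measurable, and $\sum_i\|t_i\|_2^2=O_{\mathbb P}(\omega^2d_0s\lambda^2)=o_{\mathbb P}(d_0^{1/2})$ by (2.7). The trace and the Frobenius norm of $\sum_it_iy_i^T$ have conditional second moments at most $\delta\sum_i\|t_i\|_2^2$. Together with Lemma 4.3(a), this gives
$$
|\operatorname{tr}(\hat\Gamma-\Gamma)|+\|\hat\Gamma-\Gamma\|_F=o_{\mathbb P}(d_0^{1/2}).
$$
For fixed $d_0$, taking $Q=V_n$ gives the second limit in (2.8). For $d_0\to\infty$, take $Q=\bar V$. Since $\|\Gamma\|_F$ is of order $d_0^{1/2}$, (4.7) and Lemma 4.3(c) give the second limit in (2.9). □

**Proof of Theorem 2.7.** For arrays indexed by $\mathcal I_0$, put
$$
\langle w,w'\rangle_M=\frac1{n_0}\sum_i\operatorname{tr}(w_i^TMw_i'),\qquad V(w)=\frac1{n_0}\sum_iw_i^TRw_i.
$$
For positive definite $M$, let $\|\cdot\|_M$ be the associated norm. The norms with $M=I,R,\hat R$ are equivalent. Work on $\mathcal E$ and on the event $\epsilon:=\varrho(w^F)<1$. Lemma 4.2 gives $\epsilon=o_{\mathbb P}(1)$.

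Let $w^\circ$ minimize $\|w\|_R$ subject to $\varrho(w)\le1$. Since $w^F$ is feasible, each of $w^F,w^\circ,\hat w$ has squared norm $O(d_0)$.

*Step 1: comparison of $w^\circ$ with $w^F$.* Let $\Pi$ be any orthogonal projection of $\mathbb R^{d_0}$, and set $w_i'=w_i^\circ(I-\Pi)+w_i^F\Pi$. Then
$$
\Xi(w')=\Xi(w^\circ)(I-\Pi)+\Xi(w^F)\Pi.
$$
Right multiplication by a projection increases none of the three norms in $\varrho$, so $\varrho(w')\le1+\epsilon$. By convexity,
$$
\varrho\{(1-\epsilon)w'+\epsilon w^F\}\le(1-\epsilon)(1+\epsilon)+\epsilon^2=1.
$$
Optimality of $w^\circ$ and convexity of the squared norm now give $\|w^\circ\|_R^2\le\|w'\|_R^2+\epsilon\|w^F\|_R^2$. Moreover,
$$
\|w'\|_R^2=\operatorname{tr}\{(I-\Pi)V(w^\circ)\}+\operatorname{tr}\{\Pi V(w^F)\}.
$$
Subtracting and maximizing over $\Pi$, we obtain
$$
\operatorname{tr}_+\{V(w^\circ)-V(w^F)\}\le\epsilon\|w^F\|_R^2=o_{\mathbb P}(d_0).\tag{4.8}
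$$

*Step 2: comparison of $\hat w$ with $w^\circ$.* Put $v=\hat w-w^\circ$. The two programs have the same convex feasible set, so $\langle\hat w,v\rangle_{\hat R}\le0\le\langle w^\circ,v\rangle_R$. It follows that $\|v\|_{\hat R}^2\le\langle w^\circ,v\rangle_{R-\hat R}$, and therefore
$$
\|v\|_I^2\le\frac{\kappa^2}{n_0}\sum_i\|(\hat R-R)w_i^\circ\|_F^2.
$$
The array $w^\circ$ and the event on which we work depend only on block $\mathcal I_1$ and the covariates in $\mathcal I_0$. Given block $\mathcal I_1$, they are independent of $\hat R$. Applying Lemma 2.5 to each column of each $w_i^\circ$, the conditional mean of the right side is $O(\delta_nd_0)$. Hence $\|\hat w-w^\circ\|_R=o_{\mathbb P}(d_0^{1/2})$.

*Step 3: conclusion.* The inequality $\|M^TM'\|_*\le\|M\|_F\|M'\|_F$, applied to stacked arrays, gives
$$
\|V(w)-V(w')\|_*\le\|w-w'\|_R(\|w\|_R+\|w'\|_R).\tag{4.9}
$$
We have $V_n=V\{(\Lambda_i\hat w_i)_i\}$ and $\max_i\|\Lambda_i-I\|_2=o(1)$. By Step 2 and (4.9), both $V_n-V(w^\circ)$ and $V(w^F)-V(F)$ have nuclear norm $o_{\mathbb P}(d_0)$. Finally, $\|F_i^TRF_i\|_F\lesssim d_0$, so
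$$
\|V(F)-\Sigma_F\|_*\le d_0^{1/2}\|V(F)-\Sigma_F\|_F=O_{\mathbb P}(d_0^{3/2}n^{-1/2})=o_{\mathbb P}(d_0).\tag{4.10}
$$
These bounds and (4.8) prove (2.10). □

**Proof of Corollary 2.8.** (i) We have $\mathbb E(D_i^TF_i^*)=J$ and $\Sigma_{F^*}=\Sigma_*\preceq CI$. Under the stated bound, $F^*$ is therefore a bounded instrument, and the first claim follows.

For the second, put $\tilde w_i=\Lambda_i^{-1}\hat w_i$. Since $D_i^T\Lambda_i^{-1}=\hat D_i^T$,
$$
\langle F^*,\tilde w\rangle_R=\operatorname{tr}[J^TH^{-1}\{J+\Xi(\hat w)\}]=\operatorname{tr}\Sigma_*+o_{\mathbb P}(d_0).
$$
The inequality $\|\tilde w\|_R^2\ge2\langle F^*,\tilde w\rangle_R-\|F^*\|_R^2$, with (4.9) and (4.10), gives $\operatorname{tr}V_n\ge\operatorname{tr}\Sigma_*-o_{\mathbb P}(d_0)$. Now use $\|M\|_*=2\operatorname{tr}_+(M)-\operatorname{tr}M$ for symmetric $M$.

(ii) For fixed $m$, the hypotheses of FNL give Assumptions 2.1, 2.2 and 2.4. Condition (1.1) gives (2.7), and (B) holds because $\nu=(m+1)/2$.

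Let $T_k'$ and $W_k^*$ be their basis and decorrelation matrices. Put $B_k=(I_{d_0},-W_k^{*T})^T$, and let $\Psi_i$ have column blocks $T_k'D_iB_k$. Their stacked score is $\Psi_i^Te_i$, with covariance $C^*$. Their Assumptions 2.1, 2.3 and 2.5 give $\|\Psi_i\|_F^2\lesssim d_0$.

By the definition of $W_k^*$, we have $\mathbb E(D_i^T\Psi_i)=JG_0^T$, where $G_0$ stacks the Schur complements for $\theta$ of the matrices $\mathbb E(D_i^TT_k'D_i)$. Their Assumption 2.5 bounds the eigenvalues of these complements and of $C^*$ above and below. Since $\Sigma_\theta=(G_0^TC^{*-1}G_0)^{-1}$, the function
$$
F_i=\Psi_iC^{*-1}G_0\Sigma_\theta
$$
is a bounded instrument with $\Sigma_F=\Sigma_\theta$. This verifies Assumption 2.3, and Theorem 2.7 gives the claim. □

**Proof of Theorem 3.1.** We show that an efficient estimator must track the generalized least squares estimator, and then that no function of the data can do so.

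*Step 1: the prior.* For $g\in\mathbb R^K$, let $G(g)=\sum_kg_kT_k$. We use the following consequence of Theorem 1.2 of Bandeira, Boedihardjo and van Handel (2023). A centered Gaussian symmetric $m\times m$ matrix $G$ satisfies
$$
\mathbb E\|G\|_2\le2\sigma+C(\sigma v)^{1/2}(\log m)^{3/4},
\qquad \sigma^2=\|\mathbb EG^2\|_2,\quad v^2=\|\operatorname{Cov}(\operatorname{vec}G)\|_2.
$$
For standard normal $g$, orthonormality gives $\sigma^2=\nu$ and $v=1$. Thus $\mathbb E\|G(g)\|_2\le C_1\nu^{1/2}$ for a constant $C_1$. Put
$$
\epsilon=1/(8C_1),\qquad \tau=\epsilon\nu^{-1/2},\qquad \Omega_g=I_m+\tau G(g).
$$
Draw $g$ from the standard normal law conditioned on $\tau\|G(g)\|_2\le1/2$. By Markov's inequality, the event $\mathcal G=\{\tau\|G(g)\|_2\le1/4\}$ has probability at least $1/2$. Independently, draw $n^{1/2}\theta\sim N(0,n^{1/2})$, so that $\mathbb P(|\theta|>1)\to0$. Probabilities below refer to the joint law of the parameters and the data.

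Define
$$
y=n^{-1/2}\sum_iz_iY_i,\qquad \psi(g)=\frac{u^T\Omega_gy}{u^T\Omega_gu},\qquad \sigma_g^2=\frac1{u^T\Omega_gu}\in[2/3,2].
$$
Given $g$ and the data, $n^{1/2}\theta$ is normal with mean $\rho\psi(g)$ and variance $\rho\sigma_g^2$, where $\rho=n^{1/2}/(n^{1/2}+\sigma_g^2)$. Also $\psi(g)=O_{\mathbb P}(n^{1/4})$, so $(1-\rho)\psi(g)=o_{\mathbb P}(1)$. Let $\phi(t)=\mathbb P\{|N(t,1)|\le x\}$. Uniformly in $\check\theta$,
$$
p_n(\check\theta,x)\le\mathbb E\,\phi\big[\{n^{1/2}\check\theta-\psi(g)\}/\sigma_g\big]+o(1).
$$
The function $\phi$ is even and strictly decreasing on $[0,\infty)$, with $\phi(0)=p(x)$. It therefore suffices to show that the event
$$
\mathcal C=\{|n^{1/2}\check\theta-\psi(g)|<\epsilon/8\}
$$
has probability bounded away from one, uniformly in $\check\theta$.

*Step 2: a shift that moves $\psi$.* Put $y_\perp=(I-uu^T)y$. Given $(g,\theta)$, this vector is centered Gaussian, with covariance between $\frac23(I-uu^T)$ and $2I$. Let $q=(u^TT_ky_\perp)_{k\le K}$. Then
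$$
\|q\|_2^2=y_\perp^TMy_\perp,\qquad M=\sum_kT_kuu^TT_k.
$$
We have $\operatorname{tr}M=\nu$. Bessel's inequality gives $v^TMv=\sum_k\langle T_k,uv^T\rangle^2\le\|v\|_2^2$, so $\|M\|_2\le1$. Hence $\|q\|_2^2$ has conditional mean at least $\frac23(\nu-1)$ and conditional variance at most $8\nu$. Since $\nu\to\infty$, we get $\|q\|_2^2\ge\nu/2$ with probability tending to one.

Set $h=q/\|q\|_2$, which depends only on the data. We have $\|G(h)\|_F=1$ and $u^TG(h)y_\perp=\|q\|_2$. On $\mathcal G$, the segment from $g-h$ to $g+h$ lies in the support of the prior once $\tau\le1/4$. Direct calculation gives
$$
\psi(g\pm h)-\psi(g)=\pm\tau\,\frac{\|q\|_2-\sigma_g^2\,(u^T\Omega_gy_\perp)\,u^TG(h)u}{u^T\Omega_{g\pm h}u}.
$$
The second term in the numerator is $O_{\mathbb P}(1)$, and the denominator lies in $[1/2,3/2]$. Consequently the event
$$
\mathcal B=\mathcal G\cap\{|\psi(g\pm h)-\psi(g)|\ge\epsilon/4\text{ for both signs}\}
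$$
has probability at least $1/2-o(1)$.

*Step 3: the shift changes the density by a bounded factor.* Let $f(g)$ be the joint density of $g$ and the data, with $\theta$ integrated out and the data held fixed. On the support of the prior,
$$
\log f(g)=-\tfrac12\|g\|_2^2+\tfrac n2\log\det\Omega_g+f_0(g).
$$
Here $f_0$ is the logarithm of an integral over $\theta$ of exponentials of affine functions of $g$, so it is convex. Along $h$, the second derivative of the log determinant term is
$$
-\tfrac n2\tau^2\operatorname{tr}[\{\Omega_g^{-1}G(h)\}^2]\ge-2n\tau^2.
$$
On $\mathcal G$ we therefore have $\log f(g+h)+\log f(g-h)-2\log f(g)\ge-1-2n\tau^2$. Since $n\tau^2=\epsilon^2n/\nu$ is bounded, the arithmetic–geometric mean inequality gives
$$
f(g+h)+f(g-h)\ge2c_1f(g)\quad\text{on }\mathcal G\tag{4.11}
$$
for a constant $c_1>0$.

For fixed data, each map $g\mapsto g\pm h$ preserves Lebesgue measure and sends $\mathcal B\cap\mathcal C$ into $\mathcal C^c$. Integrating (4.11) over $\mathcal B\cap\mathcal C$ gives
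$$
\mathbb P(\mathcal C^c)\ge c_1\mathbb P(\mathcal B\cap\mathcal C)\ge c_1\{\mathbb P(\mathcal B)-\mathbb P(\mathcal C^c)\}.
$$
Thus $\mathbb P(\mathcal C^c)\ge c_1/\{2(1+c_1)\}-o(1)$, uniformly in $\check\theta$. □

**Proof of Corollary 3.2.** Since $K\le m^2$, we have $\log(2+K/n)=o(n)$. If $\nu\log(2+K/n)=o(n)$, then (2.7) and (A) hold for a slowly diverging $\omega$. Theorem 2.6 and Corollary 2.8(i) then apply along every sequence of members of $\mathcal M_n$. As $n_0/n\to1$, they give $\liminf_np_n(\tilde\theta,x)\ge p(x)$.

This covers $\nu=o(n)$ when $K=O(n)$. If $\mathcal V$ is closed under inversion, then $R\in\mathcal V$ throughout $\mathcal M_n$, and the same argument works with (B).

If $\nu/n$ does not tend to zero, apply Theorem 3.1 along a subsequence on which $\nu\gtrsim n$. □
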